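\documentclass[11pt, oneside, article]{memoir}

\settrims{0pt}{0pt}
\settypeblocksize{*}{35pc}{*}
\setlrmargins{*}{*}{1}
\setulmarginsandblock{1in}{1in}{*}
\checkandfixthelayout

\usepackage{amsthm,mathtools,amssymb}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}
\setsecnumdepth{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\polytree}{\mathbf{PolyTr}}
\newcommand{\org}{\mathbb{O}\mathbf{rg}}
\newcommand{\yon}{\mathsf{y}}
\newcommand{\tc}[1]{\mathtt{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\prest}{.\mathtt{rest}}
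\newcommand{\bits}{\{0,1\}}

\begin{document}

\title{Dividing a finite-state interaction among the interacting parties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A morphism of polynomial trees is an interaction pattern between interfaces that may change from round to round, and a string diagram assembles several such patterns into one. We study the inverse problem for finitely branching trees: given a finite-state morphism and a diagram whose wires carry finite-state interfaces, can the boxes be filled so as to produce that morphism?

For interfaces that never terminate, we determine all diagram shapes for which this is decidable. They are the shapes in which no box lies in the interior of a simple undirected path between two boxes that meet the boundary. For these shapes, finite-state parts suffice whenever any parts do. For every other shape the problem is undecidable, even for one fixed choice of constant interfaces, and some finite-state morphism has a decomposition but no computable one. In particular, factoring through one finite-state interface is decidable, whereas factoring through $3\yon^2$ and then $2\yon^3$ is not. We also let two parties with nonterminating outer interfaces assemble their shared interface from a finite menu with integer costs. If they can succeed at all, then their least worst-case average cost is computable and is attained by a finite-state polynomial tree.
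\end{abstract}

\chapter{Introduction}

A compositional theory of systems explains how to obtain the behavior of a whole from the behaviors of its parts. There are such theories for fixed wiring diagrams \cite{VSL15}, for the changing wirings of the bicategory $\org$ \cite{SS22}, and for the changing interfaces of Spivak's monoidal category $\polytree$ of polynomial trees \cite{Spi26}. In the last of these, one puts a morphism in each box of a diagram such as
\begin{equation}\label{eqn.chain}
\begin{tikzpicture}[baseline=-.5ex, semithick,
  party/.style={draw, rounded corners=2pt, minimum size=.8cm}]
\node[party] (A) at (0,0) {$A$};
\node[party] (C) at (2.4,0) {$C$};
\node[party] (B) at (4.8,0) {$B$};
\draw[->] (-2,0) -- node[above] {$6\yon^2$} (A);
\draw[->] (A) -- node[above] {$3\yon^2$} (C);
\draw[->] (C) -- node[above] {$2\yon^3$} (B);
\draw[->] (B) -- node[above] {$2\yon^6$} (6.8,0);
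\end{tikzpicture}
\end{equation}
and obtains a morphism between the outer interfaces. Here a wire labeled $3\yon^2$ carries, in each round, one of three messages forward and one of two replies backward.

A designer usually faces the opposite task. The behavior of the whole is known, as are the interfaces available between the parts, and the parts must be found. Can one tell whether they exist? And if the whole is described by a finite set of states and an update rule, can the parts be described that way too? The second question tests the passage in \cite{Spi26} from infinite trees of polynomial maps to state-based descriptions: it asks whether anything is lost by keeping the state sets finite.

The present paper answers both questions for every shape of diagram. All our trees are finitely branching. We call a tree or morphism \emph{regular} if it has finitely many states, and a tree \emph{live} if it never terminates. A box is an \emph{intermediary} if it lies in the interior of a simple undirected path between two boxes that meet the boundary, as $C$ does in \eqref{eqn.chain}. Our main result, Theorem~\ref{thm.main}, says that for diagrams labeled by live regular trees, the following properties of a shape are equivalent:
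\begin{itemize}
\item it has no intermediary;
\item it is decidable whether a regular morphism decomposes along it;
\item every regular morphism that decomposes along it has a regular decomposition;
\item every regular morphism that decomposes along it has a computable decomposition.
\end{itemize}
When these fail, they fail for a single labeling by constant trees, hence already for the behaviors of morphisms in $\org$. For example, some finite-state organization is a composite of the form \eqref{eqn.chain}, with exactly those interfaces, although no three computer programs can serve as $A$, $C$, and $B$.

For two parties we prove more (Theorem~\ref{thm.two}). Liveness is not needed for decidability, and the shared interface may itself be unknown, to be assembled from a finite menu of polynomials. If the menu carries integer costs and the outer interfaces are live, we can compute an evolving interface of least worst-case average cost.

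Equations with one unknown finite-state component are well understood \cite{Vil12,LB21}. With several unknown components, the closest subject is distributed synthesis, which is undecidable already for two processes \cite{PR90} and whose decidable architectures are those without an information fork \cite{FS05}. A specification in that subject leaves the processes free to choose their outputs, and the undecidability proofs make them output a computation. A morphism prescribes every output, so those proofs do not apply, and the dividing line moves: two parties with private inputs are now on the decidable side. Decomposing a given program is also proposed in \cite{PR90}, where a solution for acyclic architectures is announced. We have not been able to compare the hypotheses of that result with ours. In the present model, where the alphabet of each wire is prescribed, Proposition~\ref{prop.feedforward} rules out an algorithm even for one feed-forward network.

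Our positive result combines the rectangle property of communication protocols \cite{Yao79} with the fact that distinct states of a finite machine can be told apart in bounded time \cite{Moo56}. Our negative result hides a computation in the \emph{encoding} that a party uses on an inner wire. A party with three symbols for two letters can leak a secret bit along with one letter or the other, but not with both, and we make this choice its move in a game. The same three-symbol code appears as the ``tristate buffer'' in Li's proof that a form of network coding is undecidable \cite{Li21}. There the network is the input and an alphabet size is unknown; here the network and all alphabets are fixed. Most of our work goes into preventing the intermediary, which talks to both ends, from coordinating their moves.

\paragraph{Plan of the paper.} Section~\ref{sec.prelim} recalls polynomial trees and states the decomposition problem. Section~\ref{sec.two} solves it for two parties. Section~\ref{sec.three} shows that three parties in a line can simulate any tiling problem. Section~\ref{sec.class} deduces the classification.

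\chapter{Preliminaries}\label{sec.prelim}

We recall what is needed from \cite{Spi26}, taking the universe to be that of finite cardinalities. For background on polynomials, see \cite{NS25}.

\section{Polynomial trees and their maps}

A \emph{polynomial tree} $\tc{p}$ consists coinductively of a finite set $\tc{p}(1)$ of positions, a finite set $\tc{p}[i]$ of directions for each position $i$, and a child tree $\tc{p}\prest_{i,d}$ for each $d:\tc{p}[i]$. The constant tree $\ol{p}$ has the polynomial $p$ at every node.

A morphism $\varphi\colon\tc{p}\to\tc{q}$ sends each $i:\tc{p}(1)$ to some $j:\tc{q}(1)$, sends each $e:\tc{q}[j]$ back to some $d:\tc{p}[i]$, and continues as a child morphism
\[
\varphi\prest_{i,e}\colon\tc{p}\prest_{i,d}\to\tc{q}\prest_{j,e}.
\]
We call this exchange a \emph{round}, the assignments of $j$ and $d$ the \emph{root map}, and a sequence of successive choices $(i,e)$ an \emph{interaction path}. The tensor product $\otimes$ pairs positions, directions, and children. It makes $\polytree$ symmetric monoidal with unit $\ol\yon$, and we suppress its coherence isomorphisms.

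The \emph{truncation} $\varphi|_k$ records the first $k$ rounds of $\varphi$. It involves only the first $k$ levels of $\tc{p}$ and $\tc{q}$, and it ranges over a finite set. Truncation commutes with composition and tensor, and a morphism is determined by its truncations. This gives the usual principle of coinduction: if related parallel morphisms always have equal root maps and related children, then related morphisms are equal.

\section{Regular trees and morphisms}

The \emph{states} of a tree or morphism are itself, its children, their children, and so on. We regard each state of a morphism as carrying its type, i.e.\ the current state of every tensor factor of the source and target.

\begin{definition}
A tree is \emph{regular} if it has finitely many states. It is \emph{live} if each of its states has a position and each such position has a direction. A morphism $\varphi$ between regular trees is \emph{regular} if it has finitely many states, and \emph{computable} if $k\mapsto\varphi|_k$ is computable.
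\end{definition}

Regular trees and morphisms are given to algorithms as finite transition tables. They are effectively closed under composition and tensor. The regular morphisms $\ol p\to\ol q$ are the unfoldings of finite $[p,q]$-coalgebras from a chosen state, i.e.\ the behaviors of finite-state morphisms in $\org$.

If $\varphi$ has $k$ states, then two of its states with the same type and the same $k$-truncation are equal \cite{Moo56}. Indeed, the relations ``same type and same $n$-truncation'' refine one another as $n$ grows, and each determines the next, so they stabilize within $k$ steps. The same argument shows that equality of regular morphisms is decidable.

For a live regular tree $\tc{p}$, always choosing the first position or the first direction gives regular maps
\begin{equation}\label{eqn.points}
\ol\yon\to\tc{p}\to\ol\yon.
\end{equation}
Their composite is the identity, since $\ol\yon$ has no other endomorphism.

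\section{The decomposition problem}

\begin{definition}
A \emph{shape} consists of finitely many boxes and directed wires, with no directed cycle. Each wire joins either two boxes, or a box and the boundary. A \emph{labeling} assigns a tree to each wire. A \emph{filling} assigns to each box a morphism from the tensor of its incoming labels to the tensor of its outgoing labels. Evaluating the string diagram \cite{JS91} gives the \emph{value} of the filling, a morphism between the tensors of the boundary labels. A \emph{decomposition} of $\varphi$ is a filling with value $\varphi$. It is regular, or computable, if all of its morphisms are.
\end{definition}

\begin{definition}
A box is \emph{exposed} if some wire joins it to the boundary. An \emph{intermediary} is an interior box of a path of distinct boxes whose two ends are exposed. The directions of the wires in the path are ignored.
\end{definition}

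\begin{example}[Chains]
A decomposition along a chain of $l$ boxes is a factorization through $l-1$ given interfaces. The chain has an intermediary iff $l\geq3$.
\end{example}

\chapter{Two parties}\label{sec.two}

Two boxes joined by a wire $\tc{r}$ are filled by morphisms $g\colon\tc{p}_1\to\tc{q}_1\otimes\tc{r}$ and $h\colon\tc{r}\otimes\tc{p}_2\to\tc{q}_2$. We write their value as
\[
g\bowtie h\coloneqq(\tc{q}_1\otimes h)\circ(g\otimes\tc{p}_2)\colon\tc{p}_1\otimes\tc{p}_2\to\tc{q}_1\otimes\tc{q}_2.
\]
Ordinary composition is the case $\tc{q}_1=\tc{p}_2=\ol\yon$.

\section{Menus of interfaces}

In this section we state the two-party theorem, in a form that allows $\tc{r}$ to be one of the unknowns.

\begin{definition}
A \emph{menu} consists of a finite set of \emph{modes}, one of them initial, and the following data for each mode $v$: a finite polynomial $r_v$, an integer cost, and a set of permitted successor modes for each position $m$ and direction $n:r_v[m]$. A \emph{plan} consists coinductively of a root mode $v$ and, for each $(m,n)$, a child plan whose root mode is a permitted successor. We use the same letter for a plan and its underlying polynomial tree.

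A \emph{solution} for $\varphi$ is a plan $\tc{r}$ rooted at the initial mode, together with $g,h$ such that $g\bowtie h=\varphi$. Each infinite interaction path of $\varphi$ then visits a sequence of modes, with costs $c_1,c_2,\ldots$. The \emph{cost} of the solution is the supremum over these paths of $\limsup_t\,(c_1+\cdots+c_t)/t$.
\end{definition}

A regular tree is the unique plan, rooted at the initial mode, of a menu whose modes are its states. So a prescribed interface is a special case.

\begin{example}[A half-duplex link]
Take modes $2\yon$, $\yon^2$, and $\yon$ with costs $1$, $1$, and $0$, and permit every successor. In each round the link carries a bit forward, carries a bit backward, or sleeps, according to what has crossed it so far. The cost of a solution is the worst-case long-run fraction of rounds in which the link is awake.
\end{example}

\begin{theorem}\label{thm.two}
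Let $\tc{p}_1,\tc{p}_2,\tc{q}_1,\tc{q}_2$ be regular trees, let $\varphi\colon\tc{p}_1\otimes\tc{p}_2\to\tc{q}_1\otimes\tc{q}_2$ be regular, and let a menu be given.
\begin{enumerate}[label=(\alph*)]
\item It is decidable from these data whether a solution exists. If so, one can compute a solution in which $\tc{r}$, $g$, and $h$ are regular.
\item Suppose that the four outer trees are live and that a solution exists. Then the infimum of the costs of all solutions is rational, and one can compute both this number and a regular solution attaining it.
\end{enumerate}
\end{theorem}

\section{Frames}

In this section we prove Theorem~\ref{thm.two} by reducing it to a game on a finite graph.

A child of $g$ is indexed by a position $i_1$, which $g$ sends to some $(j_1,m)$, and by directions $(e_1,n)$. We say this child lies \emph{over} $(m,n)$. A child of $h$ is indexed by positions $(m,i_2)$ and by a direction $e_2$, which $h$ sends back to some $(n,d_2)$. We say that it too lies over $(m,n)$.

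\begin{lemma}\label{lem.rectangle}
The children of $g\bowtie h$ are exactly the morphisms $g'\bowtie h'$, where $g'$ and $h'$ are children of $g$ and $h$ over the same pair $(m,n)$. Such a child is reached by a round in which $(m,n)$ crosses the shared wire. The same holds for truncated morphisms.
\end{lemma}

\begin{proof}
Every child has this form by the definitions of composition and tensor. Conversely, let $g'$ be indexed by $i_1,(e_1,n)$ and let $h'$ be indexed by $(m,i_2),e_2$, both over $(m,n)$. Run $g\bowtie h$ on the position $(i_1,i_2)$ and the direction $(e_1,e_2)$. Then $g$ sends $m$ and $h$ returns $n$, so the resulting child is $g'\bowtie h'$.
\end{proof}

Let $S$ be the set of states of $\varphi$ and let $k\coloneqq|S|$.

\begin{definition}
A \emph{frame} $F=(\tc{r},G,H)$ consists of a plan $\tc{r}$, a set $G$ of morphisms $\tc{p}'_1\to\tc{q}'_1\otimes\tc{r}$, and a set $H$ of morphisms $\tc{r}\otimes\tc{p}'_2\to\tc{q}'_2$, such that
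\[
g\bowtie h\in S\qquad\text{for all }g\in G,\ h\in H.
\]
The primed trees range over states of the unprimed ones and may vary from element to element. Either set may be empty. The \emph{child} $F_{m,n}$ consists of $\tc{r}\prest_{m,n}$ and all children over $(m,n)$ of elements of $G$ and of $H$.

A \emph{$j$-frame} is defined in the same way, with plans and morphisms specified only to depth $j$, and with $S$ replaced by its set of $j$-truncations.
\end{definition}

A frame records the states that the two parties might be in, given what has crossed the wire. By Lemma~\ref{lem.rectangle}, the children of a frame are frames and the children of a $(j+1)$-frame are $j$-frames. For each $j$ the $j$-frames form a finite set, which can be listed. An \emph{extension} of a $k$-frame $F$ is a $(k+1)$-frame whose truncation is $F$.

\begin{proof}[Proof of Theorem~\ref{thm.two}]
Let $\mathcal{W}$ be the largest set of $k$-frames in which every member has an extension whose children all lie in $\mathcal{W}$. Call such an extension \emph{good}. We can compute $\mathcal{W}$ by repeatedly discarding $k$-frames. Call a $k$-frame \emph{initial} if it has the form $(\tc{r},\{x\},\{y\})$, with initial root mode and $x\bowtie y=\varphi|_k$. We show that a solution exists iff $\mathcal{W}$ has an initial member.

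\emph{From solutions to $\mathcal{W}$.} If $F$ is a frame, then $F|_{k+1}$ is an extension of $F|_k$, and its children are the truncations of the frames $F_{m,n}$. So the $k$-truncation of every frame lies in $\mathcal{W}$. A solution gives a frame $(\tc{r},\{g\},\{h\})$ whose truncation is initial.

\emph{From $\mathcal{W}$ to regular solutions.} For each $F\in\mathcal{W}$ choose a good extension $F^+$. For each element $x$ of either set of $F$, choose an element $x^+$ of $F^+$ that truncates to $x$. Let $\tc{r}_F$ be the plan with the root mode of $F$ and with children $\tc{r}_{F^+_{m,n}}$. For $x$ in the first set of $F$, define $g_{F,x}$ coinductively as follows. Its root map is that of $x$. Wherever $x^+$ has a child $x'$ over $(m,n)$, the corresponding child of $g_{F,x}$ is $g_{F^+_{m,n},x'}$. Define $h_{F,y}$ likewise for $y$ in the second set. There are finitely many indices, so all of these are regular.

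By the choice of $k$, there is a unique $s(x,y)\in S$ with truncation $x\bowtie y$. We claim that
\begin{equation}\label{eqn.bisim}
g_{F,x}\bowtie h_{F,y}=s(x,y).
\end{equation}
The root maps agree. Since $F^+$ is a $(k+1)$-frame, $x^+\bowtie y^+$ is the $(k+1)$-truncation of some state, and by uniqueness this state is $s(x,y)$. Consider a round that takes $x^+$ and $y^+$ to $x'$ and $y'$ over $(m,n)$. It takes $s(x,y)$ to a state with truncation $x'\bowtie y'$, namely $s(x',y')$. It takes the left side of \eqref{eqn.bisim} to $g_{F^+_{m,n},x'}\bowtie h_{F^+_{m,n},y'}$. So \eqref{eqn.bisim} holds by coinduction. Applying it to an initial member of $\mathcal{W}$ proves (a).

\emph{Costs.} Call a frame or $j$-frame \emph{active} if both of its sets are nonempty. We play a game on the active members of $\mathcal{W}$. At $F$, the minimizer pays the cost of the root mode and chooses a good extension, and the maximizer chooses an active child of it. One exists by Lemma~\ref{lem.rectangle}, since a morphism between live trees has a child.

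This is a finite mean-payoff game. By \cite{EM79}, each starting position has a rational value $\nu$ such that the minimizer has a positional strategy keeping the limit superior of the average cost at most $\nu$, and the maximizer has one keeping the limit inferior at least $\nu$. Values and strategies can be found by enumerating the positional strategies. Let $\nu_0$ be the least value of an initial member of $\mathcal{W}$.

Start from such a member, and use the minimizer's strategy to choose $F^+$ for active $F$ in the construction above. Every interaction path of the resulting regular solution traces a play that follows this strategy. So its cost is at most $\nu_0$.

Conversely, any solution gives the minimizer a strategy with memory: start with the frame $(\tc{r},\{g\},\{h\})$, always offer the $(k+1)$-truncation of the current frame, and pass to the child at the pair $(m,n)$ that the maximizer chooses. Against the maximizer's optimal strategy this produces an infinite sequence of pairs $(m,n)$, along which all frames are active and the limit inferior of the average cost is at least $\nu_0$. By Lemma~\ref{lem.rectangle} and induction, every finite initial segment of the sequence is produced by an interaction path. By K\"onig's lemma, so is the whole sequence. Hence the solution costs at least $\nu_0$.
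\end{proof}

\chapter{Three or more parties}\label{sec.three}

Both parties in Section~\ref{sec.two} see all inner messages, so both can keep track of the frame. With a third party this fails. We now show that decompositions can then simulate games of imperfect information.

\section{Team games}

In this section we recall the games to be simulated. They go back to \cite{PR79,PR90}, and their connection with tilings is known; see e.g.\ \cite{Jan07}.

A \emph{play} of length $k$ is a sequence of quadruples of bits $(x_j,s_j,y_j,s'_j)$ for $1\leq j\leq k$. The first player \emph{observes} $x_j$ and \emph{moves} $s_j$, and the second observes $y_j$ and moves $s'_j$. A \emph{team game} is a regular language of nonempty plays, called \emph{losing}. A play \emph{follows} a pair of functions $\sigma,\sigma'\colon\bits^+\to\bits$ if $s_j=\sigma(x_1\cdots x_j)$ and $s'_j=\sigma'(y_1\cdots y_j)$ for all $j$. The pair is \emph{winning} if no losing play follows it.

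\begin{lemma}\label{lem.tiles}
From a finite nonempty set of Wang tiles one can compute a team game such that winning pairs and tilings of $\mathbb{Z}^2$ can be computed from one another. A doubly periodic tiling gives a finite-state winning pair.
\end{lemma}

\begin{proof}
Fix a surjection from some $\bits^\ell$ onto the tiles. For bits $\epsilon,\delta$, let the observation word $\epsilon\,\delta\,0^i\,1\,0^j\,1\,0^\ell$ \emph{name} the cell $((-1)^\epsilon i,(-1)^\delta j)$. The moves made during its last $\ell$ letters select a tile. Declare a play losing if both observation sequences begin with names, and either the cells are equal and the tiles differ, or the cells are adjacent and the tiles do not match.

For equal or adjacent cells, the corresponding separators $1$ in the two names occur at most one step apart. These offsets, the signs, and the knowledge of which coordinates vanish determine the relative position of the cells. So the language is regular. A pair is winning iff the two players select the same tile for all names of each cell, and these tiles form a tiling. For a doubly periodic tiling, a player needs $i$ and $j$ only modulo a common period.
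\end{proof}

\begin{definition}
A labeled shape is \emph{universal} if from each team game one can compute a regular morphism $\varphi$ with the following two properties. Decompositions of $\varphi$ and winning pairs can be computed from one another. Every finite-state winning pair gives a regular decomposition.
\end{definition}

\begin{corollary}\label{cor.universal}
For a universal labeled shape, it is undecidable whether a regular morphism has a decomposition, and undecidable whether it has a regular decomposition. Moreover, some regular morphism has a decomposition but no computable one.
\end{corollary}

\begin{proof}
No decidable set contains all tile sets with a doubly periodic tiling and excludes all tile sets with no tiling \cite{GK72}. Some tile set tiles the plane but has no computable tiling \cite{Mye74}. Apply Lemma~\ref{lem.tiles}.
\end{proof}

\section{A feed-forward diagram}

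In this section we introduce the main device in a setting without replies. A morphism between constant trees of the form $\ol{M\yon}$ is a function on streams whose $t$th output depends only on the first $t$ inputs. From now on, let $\Lambda\coloneqq\{0,1,*\}$.

\begin{proposition}\label{prop.feedforward}
There is a universal labeled shape with four boxes in which every label has the form $\ol{M\yon}$.
\end{proposition}

\begin{proof}
The boxes are $A,B,E,C$. Wires $A\to C$ and $B\to C$ carry streams $u$ and $v$ of symbols from $\Lambda$. Wires $A\to E$, $B\to E$, and $E\to C$ carry bits. From the boundary, $E$ receives bits $z_t$, while $A$ and $B$ each receive a letter of $\Lambda$ and an extra bit in every round. Their first extra bits are their \emph{secrets} $a$ and $b$, and the others are ignored. Only $C$ has an output.

\emph{The morphism.} In even rounds the letter $*$ is read as $0$. Let $x_k$ and $s_k$ record whether $A$'s letters in rounds $2k-1$ and $2k$ are $1$, and define $y_k$ and $s'_k$ likewise for $B$. Let $T\leq\infty$ be the first round with $z_T=1$. In each round $t\leq T$, the output is $z_t$ together with the two letters as read. If $T=2k$ and the play of length $k$ is losing, the output in round $T+1$ is $(a,b)$. All other outputs are blank. This defines a regular morphism.

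\emph{From a winning pair.} In odd rounds $A$ sends its letter. In round $2k$ it sends $*$ if $s_k=\sigma(x_1\cdots x_k)$, and sends $a$ otherwise. The box $B$ does the same with $\sigma'$ and $b$. Both tell their secrets to $E$, which forwards $z_t$ through round $T$ and then sends $a+b\bmod 2$, as in the butterfly network \cite{ACLY00}. By running $\sigma$ and $\sigma'$, the box $C$ recovers the letters as read. A losing play does not follow the pair, so after such a play $C$ knows one secret, and hence both.

\emph{From a decomposition.} For $t\leq T$, the $t$th bit sent by $E$ is determined by $u_{\leq t}$, $v_{\leq t}$, and $z_{\leq t}$. Indeed, by induction these determine everything else that $C$ has received. The value of $z_t$ that $C$ reports is then a function of this one bit. Changing $z_t$ shows that the function is onto $\bits$, so it is injective. Fixing $B$'s input and taking $z=0$, we conclude that $u_{\leq t}$ determines $A$'s first $t$ letters as read.

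Set the ignored bits to $0$, and call a word of letters \emph{silent} if $A$ sends the same symbols on it for both secrets. After a silent word, letters that are read differently must use disjoint sets of symbols, as the secret varies. There are three symbols. So in an odd round every extension is silent, and in an even round at least one of the extensions by $0$ and $1$ is silent. Define $\sigma(x_1\cdots x_k)$ recursively as the least $s_k$ for which $x_1s_1\cdots x_ks_k$ is silent, and define $\sigma'$ likewise.

Suppose a losing play of length $k$ follows this pair. Feed it to $A$ and $B$, followed by the letter $0$, and take $T=2k$. For all four values of $(a,b)$, the box $C$ receives the same messages through round $T+1$, except for the last bit from $E$. It cannot then produce four different outputs. So the pair is winning.
\end{proof}

\section{Lines and their timing}\label{subsec.timing}

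In this section we describe the labeled shapes needed for the classification, and record which of their messages can depend on which.

A \emph{line} has $l\geq3$ boxes from left to right, and wires numbered $0,\ldots,l$. Wires $0$ and $l$ join the end boxes to the boundary, and the others join consecutive boxes. Each wire may point either way. We call the first box $A$, the second $C$, and the last $B$. Give each wire a rightward and a leftward alphabet as follows.
\[
\begin{array}{c|cccc}
\text{wire}&0&1&2,\ldots,l-1&l\\\hline
\text{rightward}&\Lambda\times\bits&\Lambda&\bits&\bits\\
\text{leftward}&\bits&\bits&\Lambda&\Lambda\times\bits
\end{array}
\]
In the \emph{standard labeling}, each wire carries $\ol{M\yon^K}$, where $M$ is its alphabet in the direction it points and $K$ is its other alphabet. Diagram \eqref{eqn.chain} is an example.

\begin{theorem}\label{thm.line}
Every line with its standard labeling is universal.
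\end{theorem}

The proof occupies the rest of Section~\ref{sec.three}. In each round one message crosses each wire in each direction. To fill a box is to give each outgoing message as a function of the incoming messages of the same and earlier rounds, with one restriction: a position cannot depend on a direction of the same round. Thus a box delays passing traffic by one round if both of its wires point away from it, and otherwise causes no delay. Let $\Delta$ be the number of delaying boxes, and let $\lambda\coloneqq\Delta+1$.

The \emph{stamp} of a rightward message is its round, minus the number of delaying boxes to the left of its wire. Stamps of leftward messages are defined symmetrically. Rounds start at $1$, so a few stamps may be nonpositive. Since a round exceeds its stamp by between $0$ and $\Delta$, a message leaving a box with stamp $t$ satisfies the following.
\begin{enumerate}[label=(T\arabic*), leftmargin=3.5em]
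\item Among incoming messages traveling the same way, it may depend on exactly those with stamp at most $t$.
\item Among incoming messages traveling the other way, it may depend on all those with stamp at most $t-\lambda$, and on none with stamp at least $t+\lambda$.
\end{enumerate}

We index all messages by stamps. The box $A$ has input $\xi$ and output $o^A$ on wire $0$; it sends symbols $u$ and receives bits $\alpha$ on wire $1$. The box $B$ has input $\eta$ and output $o^B$ on wire $l$; it sends symbols $v$ and receives bits $\beta$ on wire $l-1$. Given a filling, a pair of infinite inputs $(\xi,\eta)$ determines a \emph{run}, i.e.\ all the messages. The \emph{mirror image} of a statement exchanges $(A,\xi,u,\alpha)$ with $(B,\eta,v,\beta)$.

\begin{lemma}\label{lem.causal}
For any filling, the following statements and their mirror images hold.
\begin{enumerate}[label=\textup{(C\arabic*)}, leftmargin=3.5em]
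\item $u_{\leq t}$ is a function of $\xi_{\leq t}$ and $\alpha_{<t+\lambda}$, and $o^A_t$ is a function of $\xi$ and $\alpha_{\leq t}$.
\item $v_{\leq t}$ is a function of $\xi$ and $\eta_{\leq t}$, and $\alpha_{\leq t}$ is a function of $\xi$ and $v_{\leq t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (C1) is (T1) and (T2) for the box $A$. For (C2), cut the line at wire $l$ or $l-1$. The boxes left of the cut compute their messages from $\xi$ and the leftward messages on the cut wire. Consider a chain of direct dependencies that starts at one of the latter, with stamp $s$. The first message of the chain on any wire further left is leftward, and it depends directly on a leftward message on the wire to its right. Later leftward messages of the chain on the same wire have stamps at least as large. By (T1) and induction on the distance from the cut, every leftward message in the chain has stamp at least $s$.
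\end{proof}

\section{The morphism associated to a game}

In this section we define $\varphi$ and decompose it using a winning pair. There are two new difficulties compared with Proposition~\ref{prop.feedforward}. The letters of $A$ cannot all be reported at the far end, so we let $B$ ask about any one of them. And $C$ must not be able to advise the ends, so we keep its outgoing wires occupied with reporting the letter $*$.

Choose integers $m$ and $W$ with $W\geq m+\lambda+2$ and $2^m\geq2W+2$, and put $N\coloneqq2W$. Each input consists of a letter and an extra bit. The \emph{secrets} $a$ and $b$ are the extra bits of $\xi_1$ and $\eta_{W+1}$, and all other extra bits are ignored.

For $k\geq1$, the $k$th \emph{block} of $A$ consists of the $N$ letters of $\xi$ ending at stamp $kN$. The $k$th block of $B$ consists of the $N$ letters of $\eta$ ending at stamp $kN+W$. So when a block of one party ends, the other party is halfway through its \emph{current} block.

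For a block $w\in\Lambda^N$, let $w[j]$ be $1$ if its $j$th letter is $1$, and $0$ otherwise. Its \emph{observation} is $w[N-1]$ and its \emph{move} is $w[N]$, so the first $k$ blocks of the two parties define a play of length $k$. Its \emph{request} is the image of $(w[1],\ldots,w[m])$ under a fixed surjection
\[
\bits^m\to\{1,\ldots,N\}\sqcup\{?_0,?_1\}.
\]
A block of $A$ with request $?_0$ or $?_1$ is a \emph{test}. The \emph{fresh bit} $f$ of a test is $1$ if its last letter is $*$, and $0$ otherwise.

\begin{definition}\label{def.phi}
Given a team game, let $\varphi$ have the following outputs at stamps $t\geq1$.
\begin{enumerate}[label=(S\arabic*), leftmargin=3.5em]
\item If no block of one party ends at $t$, the other party outputs $1$ iff the first party's letter at $t$ is $*$.
\item If a block $w$ of one party ends at $t$, and the other party's current block has request $j\in\{1,\ldots,N\}$, then that other party outputs $w[j]$.
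\item Suppose that $t=(k+1)N$, that the play of length $k$ is losing, and that block $k+1$ of $A$ is its first test and has move $0$. If $B$'s current block has request $?_c$ with $c=b$, then $B$ outputs $a$ when $c=0$ and $f$ when $c=1$.
\end{enumerate}
All outputs not specified by these rules are $0$.
\end{definition}

An output with stamp $t$ depends on the far input up to stamp $t$, and on the near input up to stamp $t-W+m\leq t-\lambda$. It is sent in round $t+\Delta$. A position could therefore depend on a direction of the same round only if $\Delta=0$ and both boundary wires pointed outward. But a line whose boundary wires both point outward has a delaying box. So $\varphi$ is a morphism. It is regular, since after a bounded initial period one need only remember the round modulo $N$, boundedly many recent inputs and pending outputs, the secrets, whether a test has occurred, and the state of an automaton for the game.

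\begin{proposition}\label{prop.complete}
From a winning pair one can compute a decomposition of $\varphi$. It is regular if the pair is finite-state.
\end{proposition}

\begin{proof}
The boxes between $C$ and $B$ copy messages in both directions, preserving stamps. Messages with nonpositive stamps are $0$.

\emph{The symbols.} Except at the ends of their blocks, $A$ and $B$ send their letters unchanged. At the end of its $k$th block, $B$ sends $*$ if its move is $\sigma'(y_1\cdots y_k)$. Otherwise it \emph{reveals} its secret by sending $b$. The box $A$ does the same with $\sigma$ and $a$, unless its block is a test.

When a block of $B$ ends during a test, the required output of $A$ is $0$, and $A$ knows this. The box $C$ uses that stamp to send $A$ a \emph{hint}, which is $b$ if $B$ has revealed it and $0$ otherwise. (If the first block is a test, take the hint to be $0$.) At the end of a test with move $1$, the box $A$ sends $*$. At the end of a test with move $0$, it sends $f$ if it has already revealed $a$ or if the hint was $1$, and it sends $a$ otherwise.

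\emph{The outputs.} By running $\sigma$ and $\sigma'$, the box $C$ recovers every move. It also sees every letter that does not end a block. So it can send the bits required by (S1) and (S2), which the ends output.

When $B$ requests $?_c$, the box $C$ can check all hypotheses of (S3) except $c=b$. If one fails, it sends $0$. If they hold, then the play does not follow $(\sigma,\sigma')$ and none of $A$'s first $k$ blocks is a test. So some party revealed its secret within its first $k$ blocks. If $A$ did, then $C$ knows both $a$ and $f$ and sends the one requested. If not, then the hint was $b$, so $A$'s last symbol is the required output whenever $c=b$, and $C$ forwards it. The box $B$ outputs the bit it receives if $c=b$, and $0$ otherwise.

Each message with stamp $t$ uses messages traveling the same way up to stamp $t$, and messages traveling the other way up to stamp $t-\lambda$. By (T1) and (T2), we have defined a filling. Each box needs only finite memory besides that used to run $\sigma$ and $\sigma'$.
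\end{proof}

\section{From decompositions to strategies}

In this section we fix an arbitrary decomposition of $\varphi$ and extract a winning pair. We set all ignored extra bits to $0$.

Call an input \emph{quiet} if it has no $*$ except possibly at the ends of its blocks. Fix a word $\pi\in\bits^{N-2}$ that ends in $0$ and whose first $m$ letters encode the request $N-2$. A block is \emph{plain} if it has the form $\pi xs$ with $x,s\in\bits$. The first lemma says that the ends learn nothing about each other while all blocks are plain.

\begin{lemma}\label{lem.noleak}
The following statements and their mirror images hold. Consider two runs $(\xi,\eta)$ and $(\xi,\eta')$, with $\eta$ and $\eta'$ quiet.
\begin{enumerate}[label=(\roman*)]
\item If no block of $B$ ends at $t$ and the runs agree on $\alpha_{<t}$, then they agree on $\alpha_t$.
\item Let a block of $A$ end at $e$, and suppose that all blocks of $\xi$, $\eta$, and $\eta'$ ending at or before $e$ are plain. Then the runs agree on $u_{\leq e}$.
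\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $t\leq0$ this is (C2). For $t\geq1$, once $\xi$ and $\alpha_{<t}$ are fixed, (C1) gives $o^A_t=\theta(\alpha_t)$ for some function $\theta\colon\bits\to\bits$. By (S1), the output is $0$ in both runs. Changing the letter of $\eta_t$ to $*$ leaves $\alpha_{<t}$ unchanged by (C2), and makes the output $1$. So $\theta$ is a bijection, and $\alpha_t=\theta^{-1}(0)$ in both runs.

(ii) We show by induction that the runs agree on $\alpha_t$ for all $t<e+W$. This suffices by (C1), since $\lambda\leq W$. By (i), we may assume that a block of $B$ ends at $t$. Then $t\leq e-W$, so this block and $A$'s current block are plain, and (S2) makes $o^A_t=0$ in both runs. Change the letter of $\eta_{t-2}$ from $0$ to $1$. This leaves $\alpha_{<t-2}$ unchanged by (C2), and then $\alpha_{t-2}$ and $\alpha_{t-1}$ unchanged by (i). But it makes $o^A_t=1$. So $\theta$ is again a bijection, and the two runs agree on $\alpha_t$.

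Only (S1), (S2), and the offset $W$ between block ends were used, and these are symmetric in the two parties.
\end{proof}

The second lemma says that an end can use its spare symbol only as in Proposition~\ref{prop.feedforward}.

\begin{lemma}\label{lem.count}
The following statement and its mirror image hold. Fix a quiet $\eta$, a stamp $e$ at which a block of $A$ ends, and the letters of $\xi_{\leq e-N}$. Suppose that $u_{\leq e-N}$ is the same for both secrets. Let $U(a,w)\in\Lambda^N$ be the next $N$ symbols that $A$ sends when its secret is $a$ and its next block is $w$. Then for every $z\in\Lambda^{N-1}$:
\begin{enumerate}[label=(\roman*)]
\item the first $N-1$ symbols of $U(a,zs)$ are the same for all $a\in\bits$ and $s\in\Lambda$;
\item there is an $s\in\bits$ with $U(0,zs)=U(1,zs)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the mirror image of (C2), the word $U(a,zs)$ is well defined, and its first $N-1$ symbols form a word $V(a,z)$ that does not depend on $s$.

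Suppose we replace some letters of $\eta$ after stamp $e-W$ by letters in $\bits$. This leaves $\alpha_{\leq e-W}$ unchanged by (C2). No block of $B$ ends strictly between $e-W$ and $e+W$, so $\alpha_{<e+W}$ is unchanged by Lemma~\ref{lem.noleak}(i). Hence $u_{\leq e}$ is unchanged by (C1). In particular, we may give any request to the block of $B$ that is current at $e$, without affecting $u_{\leq e}$.

Now suppose $U(a,w)=U(a',w')$. For every such request the two runs agree on $u_{\leq e}$, so they agree on $o^B_{\leq e}$ by the mirror images of (C2) and (C1). By (S1), the blocks $w$ and $w'$ have $*$ in the same places among their first $N-1$ letters. By (S2), we have $w[j]=w'[j]$ for all $j$. Thus
\begin{equation}\label{eqn.inj}
U(a,w)=U(a',w')\ \Longrightarrow\ \text{$w$ and $w'$ have the same first $N-1$ letters and move.}
\end{equation}

Suppose $V(a,z)=V(a',z')$ with $z\neq z'$. By \eqref{eqn.inj}, the four words $U(a,z0)$, $U(a,z1)$, $U(a',z'0)$, and $U(a',z'1)$ are distinct. But they differ only in their last symbol, which is impossible. So the $3^{N-1}$ sets $\{V(0,z),V(1,z)\}$ are pairwise disjoint in $\Lambda^{N-1}$, and each is therefore a singleton. This proves (i).

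By (i) and \eqref{eqn.inj}, the sets $\{U(0,zs),U(1,zs)\}$ for $s=0,1$ are disjoint subsets of a three-element set. One of them is a singleton, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.line}]
By Proposition~\ref{prop.complete}, it remains to compute a winning pair from the decomposition. We always take the first $W$ letters of $B$ to be $0$.

\emph{The strategies.} Fix inputs $\xi^\circ$ and $\eta^\circ$ whose blocks are all plain. Call a finite sequence of plain blocks of $A$ \emph{silent} if, against $\eta^\circ$, the symbols that $A$ sends up to its end are the same for both secrets. Define silence for $B$ against $\xi^\circ$ in the same way. The empty sequence, which ends at stamp $0$ for $A$ and at stamp $W$ for $B$, is silent by (C2) and its mirror image.

By Lemma~\ref{lem.count}(ii), we may define $\sigma(x_1\cdots x_k)$ recursively as the least $s_k$ for which $\pi x_1s_1,\ldots,\pi x_ks_k$ is silent. Define $\sigma'$ likewise. Both are computable from the decomposition.

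\emph{They are winning.} Suppose that a losing play of length $k$ follows $(\sigma,\sigma')$, and put $e\coloneqq(k+1)N$. Fix $z\in\bits^{N-1}$ encoding the request $?_0$. For bits $a$ and $f$, let $\xi^{a,f}$ have secret $a$, then the $k$ plain blocks of the play, and then the test $z0$ or $z{*}$ with fresh bit $f$. For a bit $b$, let $\eta^b$ have secret $b$, then the $k$ plain blocks of the play, and then a block in $\bits^N$ with request $?_b$. Let all later letters be $0$. These inputs are quiet. By Lemma~\ref{lem.noleak}(ii) and its mirror image, in the runs $(\xi^{a,f},\eta^b)$ each party sends the same symbols through its $k$th block as it does against $\eta^\circ$ or $\xi^\circ$. By silence, these symbols are the same in all eight runs.

Fix $a$ and $f$. The $k$th block of $B$ ends at $e-W$, so $v_{\leq e-W}$ does not depend on $b$. Then neither does $\alpha_{\leq e-W}$, by (C2), nor $\alpha_{<e+W}$, by Lemma~\ref{lem.noleak}(i), nor $u_{\leq e}$, by (C1).

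By Lemma~\ref{lem.count}(i), applied with $\eta=\eta^0$, the symbols $u_{<e}$ do not depend on $(a,f)$ either. There are four pairs $(a,f)$ and three values of $u_e$, so two different pairs give the same $u_{\leq e}$. Take $b=0$ if they differ in $a$, and $b=1$ otherwise. Against $\eta^b$ the two pairs give the same output $o^B_e$, by the mirror images of (C2) and (C1). But (S3) requires different outputs. This contradiction shows that $(\sigma,\sigma')$ is winning.
\end{proof}

\begin{remark}[Static wiring diagrams]
Connect three Moore machines in a row by a static wiring diagram, with the alphabets of Section~\ref{subsec.timing}. Every box now delays its traffic, so (T1) and (T2) hold with $\Delta=3$, and Definition~\ref{def.phi} describes a finite Moore machine. The proof above applies without further change. So for this one wiring diagram, it is undecidable whether a given finite Moore machine can be assembled from machines in the three inner boxes.
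\end{remark}

\chapter{The classification of shapes}\label{sec.class}

We now combine the two preceding sections.

\begin{theorem}\label{thm.main}
For a shape $D$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $D$ has no intermediary.
\item It is decidable, given a labeling of $D$ by live regular trees and a regular morphism $\varphi$, whether $\varphi$ has a decomposition.
\item For every such labeling, each regular morphism with a decomposition has a regular one.
\item For every such labeling, each regular morphism with a decomposition has a computable one.
\end{enumerate}
If $D$ has an intermediary, then \textup{(b)}, \textup{(c)}, and \textup{(d)} all fail for one fixed labeling by constant trees $\ol{M\yon^K}$ with $1\leq M,K\leq6$.
\end{theorem}

\begin{proof}
Suppose $D$ has an intermediary. Choose a path witnessing this, and a boundary wire at each of its ends. These form a line. Give it the standard labeling, and label all other wires by $\ol\yon$. Since $\ol\yon$ is the unit and has a unique endomorphism, the fillings of $D$ are those of the line, with the same values. By Theorem~\ref{thm.line} and Corollary~\ref{cor.universal}, statements (b), (c), and (d) fail for this labeling.

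Now suppose $D$ has no intermediary. Since (c) implies (d), it is enough to prove (b) and (c).

\emph{Reduction to connected shapes.} The value of a filling is the tensor product of its values on the connected components. If $\varphi$ is such a tensor product, we recover each factor by closing off the boundary wires of the other components with the maps \eqref{eqn.points}. So we can compute the only possible factors, which are regular, and decide whether their tensor product is $\varphi$. We may therefore assume that $D$ is connected.

\emph{Reduction to two boxes.} Any two exposed boxes are adjacent, since a shortest path between them has no interior box. So there are at most two exposed boxes: among three, each would be an intermediary.

Suppose there are two, $A$ and $B$. Each connected component of the remaining boxes is adjacent to exactly one of them, since a component adjacent to both would contain an intermediary. So the boxes split into a group containing $A$ and a group containing $B$, and every wire between the groups joins $A$ and $B$. By acyclicity these wires all point the same way, say from $A$ to $B$. Let $\tc{r}$ be the tensor product of their labels. Any filling has value $g\bowtie h$, where $g$ and $h$ are its values on the two groups.

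Conversely, let regular $g$ and $h$ be given. Call a wire \emph{extra} if it meets a box other than $A$ and $B$. For each extra wire, with label $\tc{p}$, place the map $\ol\yon\to\tc{p}$ of \eqref{eqn.points} at its source and the map $\tc{p}\to\ol\yon$ at its target. Fill each box with the tensor product of the maps placed there, together with $g$ at $A$ and $h$ at $B$. Each extra wire contributes the identity of $\ol\yon$, so this is a regular filling with value $g\bowtie h$. Now (b) and (c) follow from Theorem~\ref{thm.two}(a).

If only one box is exposed, the same construction with $\varphi$ in that box decomposes $\varphi$ regularly. If none is exposed, then $\varphi$ is the identity of $\ol\yon$ and the maps \eqref{eqn.points} alone decompose it.
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm.main} uses liveness to separate components and to discard boxes that are not exposed. For interfaces that can terminate, Theorem~\ref{thm.two}(a) and all the negative results still hold, but we have not classified the remaining shapes. If one allows only labels of the form $\ol{M\yon}$, then Proposition~\ref{prop.feedforward} gives one undecidable shape, and the classification is again open. Finally, we have made no attempt to optimize the algorithm of Theorem~\ref{thm.two}, and we do not know the exact complexity of the two-party problem.
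\end{remark}

\begin{thebibliography}{ACLY00}

\bibitem[ACLY00]{ACLY00} R.~Ahlswede, N.~Cai, S.-Y.~R.~Li, and R.~W.~Yeung. Network information flow. \emph{IEEE Trans. Inform. Theory} 46 (2000), 1204--1216.

\bibitem[EM79]{EM79} A.~Ehrenfeucht and J.~Mycielski. Positional strategies for mean payoff games. \emph{Internat. J. Game Theory} 8 (1979), 109--113.

\bibitem[FS05]{FS05} B.~Finkbeiner and S.~Schewe. Uniform distributed synthesis. \emph{Proc. LICS} (2005), 321--330.

\bibitem[GK72]{GK72} Yu.~Gurevich and I.~Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Math. J.} 13 (1972), 319--321.

\bibitem[Jan07]{Jan07} D.~Janin. On the (high) undecidability of distributed synthesis problems. \emph{Proc. SOFSEM} (2007).

\bibitem[JS91]{JS91} A.~Joyal and R.~Street. The geometry of tensor calculus, I. \emph{Adv. Math.} 88 (1991), 55--112.

\bibitem[LB21]{LB21} A.~Larrauri and R.~Bloem. Minimization and synthesis of the tail in sequential compositions of Mealy machines. arXiv:2105.10292 (2021).

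\bibitem[Li21]{Li21} C.~T.~Li. The undecidability of network coding with some fixed-size messages and edges. arXiv:2109.08991 (2021).

\bibitem[Moo56]{Moo56} E.~F.~Moore. Gedanken-experiments on sequential machines. In \emph{Automata Studies}, Princeton University Press (1956), 129--153.

\bibitem[Mye74]{Mye74} D.~Myers. Nonrecursive tilings of the plane. II. \emph{J. Symbolic Logic} 39 (1974), 286--294.

\bibitem[NS25]{NS25} N.~Niu and D.~I.~Spivak. \emph{Polynomial Functors: A Mathematical Theory of Interaction}. Cambridge University Press (2025).

\bibitem[PR79]{PR79} G.~L.~Peterson and J.~H.~Reif. Multiple-person alternation. \emph{Proc. FOCS} (1979), 348--363.

\bibitem[PR90]{PR90} A.~Pnueli and R.~Rosner. Distributed reactive systems are hard to synthesize. \emph{Proc. FOCS} (1990), 746--757.

\bibitem[SS22]{SS22} B.~T.~Shapiro and D.~I.~Spivak. Dynamic operads, dynamic categories: from deep learning to prediction markets. \emph{Proc. Applied Category Theory} (2022).

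\bibitem[Spi26]{Spi26} D.~I.~Spivak. Interactions that reshape the interfaces of the interacting parties. arXiv:2602.17917 (2026).

\bibitem[VSL15]{VSL15} D.~Vagner, D.~I.~Spivak, and E.~Lerman. Algebras of open dynamical systems on the operad of wiring diagrams. \emph{Theory Appl. Categ.} 30 (2015), 1793--1822.

\bibitem[Vil+12]{Vil12} T.~Villa, N.~Yevtushenko, R.~K.~Brayton, A.~Mishchenko, A.~Petrenko, and A.~Sangiovanni-Vincentelli. \emph{The Unknown Component Problem: Theory and Applications}. Springer (2012).

\bibitem[Yao79]{Yao79} A.~C.-C.~Yao. Some complexity questions related to distributive computing. \emph{Proc. STOC} (1979), 209--213.

\end{thebibliography}

\end{document}
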